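\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\b{\boldsymbol}
\newcommand{\A}{\mathsf{A}}
\newcommand{\At}{\tilde{\mathsf{A}}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title[Divergence of the $\ast$-Lanczos algorithm]{Divergence of the $\ast$-Lanczos algorithm in infinite dimension, and a convergent alternative for analytic Hamiltonians}
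\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\ast$-Lanczos algorithm of Giscard and Pozza approximates a matrix element of a time-ordered exponential by a continued fraction, whose $n$th truncation $u_n$ reproduces $2n$ terms of the Dyson series. For an $N\times N$ system without breakdown, $u_N$ is exact. We prove that in infinite dimension $u_n$ can diverge, even for bounded Hermitian periodic Hamiltonians on which the algorithm never breaks down. For Bloch oscillations of frequency $\omega$ on the nearest-neighbor chain, $\log|u_n(t',t)|\sim c\,\omega n^3(t'-t)$ for all $t'>t$, with $0.09<c<0.13$. On a compact time interval, every bounded constant Hamiltonian on a separable infinite-dimensional space is a uniform limit of periodic ones for which the divergence is at least doubly exponential in $n$. Nothing faster than a double exponential occurs if the Hamiltonian is analytic and its instantaneous off-diagonal Lanczos coefficients are bounded below. We then turn to the recurrence of Takahashi and del Campo, which gives a continued fraction of the same shape. For every bounded analytic Hamiltonian, we prove that it continues smoothly through the zeros of its coefficients and converges uniformly on compact intervals, with an error bound of Gauss quadrature type.
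\end{abstract}

\maketitle

\section{Introduction: The convergence problem for $\ast$-Lanczos}

\subsection{Context}
Let $I$ be a compact interval, and let $\At(t)$ be a matrix, or a bounded operator on a Hilbert space, that depends smoothly on $t\in I$. Its time-ordered exponential $\U$ is determined by
\[
\partial_{t'}\U(t',t)=\At(t')\U(t',t),\qquad \U(t,t)=\Id .
\]
Until \S\ref{sec:conv} we take $\At=-\ii\Ham$ with $\Ham(t)$ Hermitian, and we call $\Ham$ the Hamiltonian. Given a unit vector $\b v$, the quantity to be computed is
\[
u(t',t):=\b v^H\U(t',t)\b v,\qquad |u|\le1 .
\]
Throughout, $\tau:=t'-t$.

When $\Ham$ is constant, $n$ steps of the Lanczos method evaluate $u$ by Gauss quadrature. The error is then at most $2(\|\Ham\|\tau)^{2n}/(2n)!$, whatever the dimension. Giscard and Pozza \cite{GP23} introduced the $\ast$-Lanczos algorithm to obtain a similar reduction of large time-dependent systems. Two things are needed for this: the algorithm must not break down, and its approximations must become accurate long before $n$ reaches the dimension. The first point is the subject of \cite{GP20,GP21}. This article addresses the second.

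\subsection{The $\ast$-product}
Let $\Theta$ and $\delta$ be the Heaviside function and the Dirac distribution of $t'-t$. We write $\mathrm D(I)$ for the set of finite sums $\tilde f(t',t)\Theta+\sum_{j\ge0}\tilde f_j(t')\delta^{(j)}$ with smooth coefficients. With the product
\[
(f\ast g)(t',t):=\int f(t',s)\,g(s,t)\dd s,
\]
it is an associative algebra with unit $\delta$, in which $\Theta^{\ast-1}=\delta'$; see \cite{GP21}. The same definitions apply to vector and operator coefficients. Put $\A:=\At(t')\Theta$ and $\mathsf R_\ast(\A):=\sum_{j\ge0}\A^{\ast j}$. The Dyson series then reads
\[
u\,\Theta=\Theta\ast\b v^H\mathsf R_\ast(\A)\b v=\sum_{j\ge0}\Theta\ast\mm_j,\qquad \mm_j:=\b v^H\A^{\ast j}\b v .
\]
The $\mm_j$ are called the $\ast$-moments.

\subsection{The algorithm and its approximations}
Start from $\b v_0=\b v\delta$, $\b w_0^H=\b v^H\delta$ and $\b v_{-1}=\b w_{-1}=0$. For $k\ge1$, the algorithm computes
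\begin{equation}\label{eq:algo}
\begin{aligned}
\alpha_{k-1}&=\b w_{k-1}^H\ast\A\ast\b v_{k-1},\\
\b w_k^H&=\b w_{k-1}^H\ast\A-\alpha_{k-1}\ast\b w_{k-1}^H-\beta_{k-1}\ast\b w_{k-2}^H,\\
\beta_k&=\b w_k^H\ast\A\ast\b v_{k-1},\\
\b v_k&=(\A\ast\b v_{k-1}-\b v_{k-1}\ast\alpha_{k-1}-\b v_{k-2})\ast\beta_k^{\ast-1}.
\end{aligned}
\end{equation}
We call it \emph{regular up to step $n$} if, for $k<n$, the $\alpha_k$ and $\beta_k$ have the form $\tilde f\Theta$ and the $\beta_k$ are invertible in $\mathrm D(I)$. We call it \emph{regular} if this holds for all $n$.

Let $\T_n$ be the tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{n-1}$, subdiagonal $\beta_1,\dots,\beta_{n-1}$ and superdiagonal $\delta$. With $\mathsf V_n=[\b v_0,\dots,\b v_{n-1}]$ and $\mathsf W_n=[\b w_0,\dots,\b w_{n-1}]$, it is shown in \cite{GP23} that
\begin{equation}\label{eq:biorth}
\mathsf W_n^H\ast\mathsf V_n=\Id\,\delta,\qquad \T_n=\mathsf W_n^H\ast\A\ast\mathsf V_n,\qquad (\T_n^{\ast j})_{11}=\mm_j\quad(j<2n).
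\end{equation}
The $n$th approximation $u_n$ is defined by
\[
u_n\,\Theta:=\Theta\ast\mathsf R_\ast(\T_n)_{11}.
\]
The path-sum method \cite{GLTJ} expresses it as a continued fraction of $n$ scalar $\ast$-resolvents.

By the \emph{frozen Jacobi matrix} at time $t$ we mean the output of the ordinary Lanczos method for $\Ham(t)$ and $\b v$. The paper \cite{GP20} constructs $\ast$-inverses of smooth separable kernels, the form conjectured for the $\beta_k$. The paper \cite{GP21} proves, for matrices, that the algorithm is regular up to the last step if the frozen process breaks down at no time in $I$.

Less is known about convergence. The estimate of \cite[\S3.1]{GP23} has the form
\begin{equation}\label{eq:GPbound}
|u-u_n|\le\frac{C^{2n}+D_n^{2n}}{(2n)!}\,\tau^{2n}e^{(C+D_n)\tau},
\end{equation}
where $C$ bounds $\At$ and $D_n$ measures the entries of $\T_n$. It gives superlinear convergence provided that $D_n$ stays bounded. Pozza \cite{P24} bounds the error of the best $\ast$-polynomial approximation under a condition on the eigenvectors, which does not control $u_n$. To our knowledge, it has remained open whether $u_n\to u$ for bounded Hermitian $\Ham$ in the absence of breakdown.

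We show that the answer is negative. In the following two results the algorithm is regular, its coefficients are smooth and separable, and the frozen Jacobi matrix does not depend on time.
\begin{itemize}
\item For any prescribed bounded infinite frozen Jacobi matrix, there are arbitrarily slowly varying periodic Hamiltonians for which $|u_n(t',t)|$ grows at least doubly exponentially in $n$, for every $t'>t$ (Theorem~\ref{thm:dark}). Such Hamiltonians approximate on $I$ every bounded constant Hamiltonian on a separable infinite-dimensional space (Corollary~\ref{cor:dense}).
\item Divergence also occurs in a textbook model, a particle on the infinite chain in a uniform field. There the $\Ham(t)$ commute and $u$ is a Bessel function, yet $\log|u_n|\sim c\,\omega n^3\tau$ for every $\tau>0$ (Theorem~\ref{thm:bloch}).
\end{itemize}
For analytic Hamiltonians whose frozen off-diagonal coefficients are bounded below, a double exponential is the worst possible growth (Proposition~\ref{prop:upper}).

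A convergent tridiagonalization is nevertheless available if one gives up matching the $\ast$-moments. We prove that the recurrence of Takahashi and del Campo \cite{TdC} provides one under a Carleman condition, which every bounded analytic Hamiltonian satisfies. No nondegeneracy assumption is needed (Theorem~\ref{thm:conv}).

In \S\ref{sec:laplace} we reduce the algorithm to Pad\'e approximation when the $\ast$-moments depend on $\tau$ only. The two divergence theorems are proved in \S\ref{sec:dark} and \S\ref{sec:bloch}, and the upper bound in \S\ref{sec:upper}. The convergent continued fraction is treated in \S\ref{sec:conv}.

\section{Divergence of the $\ast$-Lanczos approximations}

The divergence comes from poles of the Laplace transform of $u_n$ that lie far out in the right half-plane. Spurious poles are familiar in Pad\'e approximation \cite{Stahl} and in model reduction by the non-Hermitian Lanczos method \cite{GSV}. Here they arise for Hermitian problems, and we must both locate them and bound their residues from below.

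\subsection{Moments that depend on $t'-t$ only}\label{sec:laplace}
The inverse Laplace transform embeds the field $\mathbb C(\lambda)$ of rational functions in $\mathrm D(I)$. It sends $\lambda^j$ to $\delta^{(j)}$. It sends a function $\hat f$ that vanishes at infinity to $\frac{1}{2\pi\ii}\oint e^{\lambda\tau}\hat f(\lambda)\dd\lambda\;\Theta$, the integral being over a large circle. This last kernel is an exponential polynomial in $\tau$, hence smooth and separable. Set
\[
\zeta:=-\ii/\lambda .
\]
Both of our examples have the following property.
\begin{enumerate}
\item[(S)] The transform of $\mm_j$ is $\zeta^j\mu_j(\lambda)$, where $\mu_j$ is rational and $\mu_j(\infty)=\int x^j\dd\mu$ for a probability measure $\mu$ with infinite compact support in $\mathbb R$.
\end{enumerate}
Define a linear functional on polynomials by $L(x^j):=\mu_j(\lambda)$. Its Hankel determinants do not vanish at $\lambda=\infty$. Hence $L$ has monic orthogonal polynomials $q_n$ of all degrees, with coefficients in $\mathbb C(\lambda)$. We refer to \cite{Chihara} for the standard facts about them.

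\begin{lemma}\label{lem:pade}
Under \textup{(S)} the algorithm is regular, its coefficients are separable, and
\begin{equation}\label{eq:contour}
u_n=\frac1{2\pi\ii}\oint e^{\lambda\tau}F_n\,\frac{\mathrm d\lambda}{\lambda},\qquad
F_n:=L(r_n),\qquad r_n(x):=\frac{1-q_n(x)/q_n(1/\zeta)}{1-\zeta x}.
\end{equation}
Moreover, $F_n$ is the $n$th convergent of the Jacobi continued fraction of $\sum_j\mu_jz^j$, evaluated at $z=\zeta$.
\end{lemma}

\begin{proof}
We have $q_{k+1}=(x-\mathfrak a_k)q_k-\mathfrak c_kq_{k-1}$, where
\[
\mathfrak a_k=L(xq_k^2)/L(q_k^2),\qquad \mathfrak c_k=L(q_k^2)/L(q_{k-1}^2)\ne0
\]
are finite at infinity. Induction in \eqref{eq:algo} gives $\hat\alpha_k=\zeta\mathfrak a_k$ and $\hat\beta_k=\zeta^2\mathfrak c_k$, together with
\begin{align*}
\b w_k^H&=\sum_{j\le k}d_{kj}\ast\b v^H\A^{\ast j},& \sum_j\hat d_{kj}\,(\zeta x)^j&=\zeta^kq_k(x),\\
\b v_k&=\sum_{j\le k}\A^{\ast j}\b v\ast e_{kj},& \sum_j\hat e_{kj}\,(\zeta x)^j&=\zeta^{-k}q_k(x)/L(q_k^2).
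\end{align*}
Indeed, each scalar in \eqref{eq:algo} is a sum of products $d\ast\mm_j\ast e$, and these are computed in the commutative field $\mathbb C(\lambda)$. Regularity and separability follow.

The transform of $\T_n$ is diagonally similar to $\zeta\mathsf X_n$, where $\mathsf X_n$ is tridiagonal with entries $\mathfrak c_k,\mathfrak a_k,1$. The series $\sum_j\zeta^j\mathsf X_n^j$ converges uniformly on large circles. So $\mathsf R_\ast(\T_n)_{11}$ has transform $((\Id-\zeta\mathsf X_n)^{-1})_{11}$, which is the stated convergent. Finally, $q_n(\mathsf X_n)=0$ gives $(\Id-\zeta\mathsf X_n)^{-1}=r_n(\mathsf X_n)$, and $r_n(\mathsf X_n)_{11}=L(r_n)$ because $r_n$ is a polynomial of degree less than $n$.
\end{proof}

Note that $(1-\zeta x)r_n-1$ is $L$-orthogonal to the polynomials of degree less than $n$. In any basis $p_0,\dots,p_{n-1}$ of these polynomials, $r_n$ therefore has coordinates $\mathsf M^{-1}\b c$, and
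\begin{equation}\label{eq:galerkin}
F_n=\b c^T\mathsf M^{-1}\b c,\qquad c_j:=L(p_j),\qquad \mathsf M_{jk}:=L\big((1-\zeta x)p_jp_k\big).
\end{equation}
This formula for the convergents holds for every functional with nonzero Hankel determinants. In physical terms, $F_n$ is a continued fraction approximant to a Brillouin--Wigner series, as in \cite{YBF}, taken at complex energy.

\subsection{Hamiltonians with a dark state}\label{sec:dark}
Let $\J$ be a bounded Jacobi matrix in the basis $\b f_0,\b f_1,\dots$ of $\ell^2$, with real diagonal entries $a_0,a_1,\dots$ and positive off-diagonal entries $b_1,b_2,\dots$. Let $\J''$ be $\J$ without its first two rows and columns. Choose a real $\xi\ne0$ that lies above the essential spectrum of $\J$ and is not an eigenvalue of $\J''$; any $\xi>\|\J\|$ will do. Adjoin a unit vector $\b\varphi$ to $\ell^2$, take $\omega>0$, and set
\begin{equation}\label{eq:dark}
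\Ham(t):=e^{-t\G}(\J\oplus\xi)\,e^{t\G},\qquad \G:=\omega(\b f_1\b\varphi^H-\b\varphi\b f_1^H),\qquad \b v:=\b f_0 .
\end{equation}
Thus $\Ham$ is a real symmetric trigonometric polynomial, and only a $4\times4$ block of it depends on time. Since $\G\b v=0$, the frozen Jacobi matrix is $\J$ at all times. The frozen process never sees the eigenvector $e^{-t\G}\b\varphi$, which is why we call this state dark.

\begin{theorem}\label{thm:dark}
For \eqref{eq:dark} the algorithm is regular. There are numbers $\Lambda_n>0$ with $\liminf_n\Lambda_n^{1/n}>1$ such that, for all $t'>t$,
\[
\log|u_n(t',t)|=(1+o(1))\,\Lambda_n\,(t'-t)\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
Put $\Ham_0:=\J\oplus\xi$. Because $\G\b v=0$ and $\b v^H\G=0$, the moment $\mm_j$ is the $(\b v,\b v)$ entry of the $j$-fold convolution of $-\ii\Ham_0e^{\tau\G}\Theta$. Hence (S) holds with
\[
\mu_j=\b v^H\big(\Ham_0(\Id-\G/\lambda)^{-1}\big)^j\b v,\qquad
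\sum_j\mu_jz^j=\b v^H(\Id-\G/\lambda-z\Ham_0)^{-1}\b v .
\]
Let $\nu$ be $b_2^2$ times the spectral measure of $\J''$. Set $\sigma:=\omega^2/\lambda^2$, $\kappa:=\sigma\xi^2$ and $g(z):=\int(1-zx)^{-1}\dd\nu(x)$. Taking Schur complements gives
\[
\sum_j\mu_jz^j=\Big(1-a_0z-\frac{b_1^2z^2}{1-a_1z+\sigma/(1-\xi z)-z^2g(z)}\Big)^{-1}.
\]
The inner denominator equals
\[
1+\sigma-(a_1-\sigma\xi)z-z^2\Big(g(z)-\frac{\kappa}{1-\xi z}\Big).
\]
So, after two levels, the continued fraction is that of $\nu-\kappa\delta_\xi$. This is a point-mass modification of $\nu$, of the kind studied by Uvarov \cite{Uvarov}. To obtain $F_n$ we need its convergent of order $m:=n-2$.

Let $p_k$ and $\pi_k$ be the orthonormal and the monic orthogonal polynomials of $\nu$, and let $\J''_m$ be the leading $m\times m$ block of $\J''$. Define
\begin{gather*}
\b p:=(p_k(\xi))_{k<m},\qquad \b c:=\Big(\int p_k\dd\nu\Big)_{k<m},\qquad \mathsf S:=(\Id-\zeta\J''_m)^{-1},\qquad d:=1-\xi\zeta,\\
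g_m:=\b c^T\mathsf S\b c,\qquad X:=d\,\b p^T\mathsf S\b p,\qquad \rho:=\pi_m(\xi)/\pi_m(1/\zeta).
\end{gather*}
The number $\b p^T\mathsf S\b c$ is the value at $\xi$ of the polynomial $r_m$ attached to $\nu$, so $d\,\b p^T\mathsf S\b c=1-\rho$. By \eqref{eq:galerkin} and the Sherman--Morrison formula, the required convergent is
\[
(\b c-\kappa\b p)^T(\mathsf S^{-1}-\kappa d\,\b p\b p^T)^{-1}(\b c-\kappa\b p)
=g_m-\frac\kappa d+\frac{\kappa\rho^2}{d\,(1-\kappa X)} .
\]
Put
\[
Y:=1-a_1\zeta+\sigma/d-\zeta^2g_m,\qquad N:=(1-a_0\zeta)Y-b_1^2\zeta^2,\qquad \eta:=\zeta^2\kappa\rho^2/d .
\]
The inner denominator of $F_n$ is then $Y-\eta/(1-\kappa X)$, and therefore
\begin{equation}\label{eq:Fdark}
F_n=\frac YN+\frac{b_1^2\zeta^2\eta}{N^2D},\qquad D:=1-\kappa X-\frac{(1-a_0\zeta)\eta}{N}.
\end{equation}

We take $\Lambda_n:=\omega|\xi|\,\|\b p\|$. Every polynomial $f$ of degree less than $m$ satisfies $|f(\xi)|^2\le\|\b p\|^2\int|f|^2\dd\nu$. Apply this to $f=(1-\varepsilon(x-\xi)^2)^{\lfloor(m-1)/2\rfloor}$ with a small fixed $\varepsilon>0$. Since $\xi\notin\operatorname{supp}\nu$, we get $\liminf\Lambda_n^{1/n}>1$. In particular $m=O(\log\Lambda_n)$.

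The $j$th largest zero of $\pi_m$ increases with $m$ to the $j$th largest min--max value of $\J''$. Only finitely many of these values exceed $\xi$, and none equals $\xi$. For large $m$ the zeros thus stay at a fixed positive distance from $\xi$, so that $\log|\pi_m(\xi)|=O(m)$.

Now let $w:=\Lambda_n/\lambda$ range over the disc $|w|\le2$, where $\zeta=O(1/\Lambda_n)$. For large $n$, the functions $Y,N,\eta,D$ are holomorphic there. Uniformly on the disc,
\[
Y,N\to1,\qquad \rho=\zeta^m\pi_m(\xi)(1+o(1)),\qquad \eta\to0,\qquad \kappa X\to w^2,\qquad D\to1-w^2 .
\]
By Hurwitz's theorem, $D$ has exactly two zeros in the disc. They are simple and lie at $\lambda_\pm=\pm\Lambda_n(1+o(1))$. By \eqref{eq:Fdark}, the residues $R_\pm$ of $F_n/\lambda$ at these points satisfy
\[
|R_\pm|=\big(\tfrac12+o(1)\big)\,b_1^2\omega^2\xi^2\,\pi_m(\xi)^2\,|\lambda_\pm|^{-2m-6}.
\]
Hence $\log|R_\pm|=O(\log^2\Lambda_n)=o(\Lambda_n)$. Shrink the contour in \eqref{eq:contour} to $|\lambda|=\Lambda_n/2$, on which $F_n$ is bounded. This gives
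\[
u_n=R_+e^{\lambda_+\tau}+R_-e^{\lambda_-\tau}+O(e^{\Lambda_n\tau/2}),
\]
and the first term dominates when $\tau>0$.
\end{proof}

\begin{corollary}\label{cor:dense}
Let $\Ham_0$ be a bounded Hermitian operator on a separable infinite-dimensional Hilbert space, let $\b v$ be a unit vector, and let $\varepsilon>0$. There is a Hermitian trigonometric polynomial $\Ham(t)$ with $\max_{t\in I}\|\Ham(t)-\Ham_0\|<\varepsilon$ for which the conclusions of Theorem~\ref{thm:dark} hold.
\end{corollary}

\begin{proof}
We make a sequence of arbitrarily small changes. By the Weyl--von Neumann theorem \cite[Ch.~X, \S2]{Kato}, we may assume that $\Ham_0$ has an orthonormal eigenbasis, and then that its eigenvalues are distinct. They accumulate at the top $E$ of the essential spectrum. So there is an eigenvector $\b\varphi$ with eigenvalue close to $E$ and with $\b\varphi^H\b v$ small.

Conjugating $\Ham_0$ by a unitary close to $\Id$, we make $\b v$ orthogonal to $\b\varphi$ and to no other vector of the eigenbasis. Then $\b v$ is cyclic for the restriction of $\Ham_0$ to $\b\varphi^\perp$. This restriction is therefore a Jacobi matrix $\J$ with $\b f_0=\b v$. Move the eigenvalue of $\b\varphi$ to an admissible $\xi$ just above $E$, and take $\omega$ small in \eqref{eq:dark}.
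\end{proof}

\subsection{Bloch oscillations}\label{sec:bloch}
The Hamiltonians above were designed to make the algorithm fail. We now consider a standard model. Let $\mathsf S$ be the shift on $\ell^2(\mathbb Z)$, let $\omega>0$, and let $\b v$ be the basis vector at the origin. A particle on the chain in a uniform field has, in the temporal gauge, the Hamiltonian
\begin{equation}\label{eq:bloch}
\Ham(t):=\tfrac12\big(e^{\ii\omega t}\mathsf S+e^{-\ii\omega t}\mathsf S^H\big).
\end{equation}
In Fourier space, $\Ham(t)$ is multiplication by $\cos(\theta+\omega t)$ and $\b v=1$. Hence $u=J_0\big(\frac2\omega\sin\frac{\omega\tau}2\big)$. At all times, the frozen Jacobi matrix has zero diagonal and off-diagonal entries $1/\sqrt2,1/2,1/2,\dots$.

\begin{theorem}\label{thm:bloch}
For \eqref{eq:bloch} the algorithm is regular. There are an absolute constant $c\in(0.09,0.13)$ and real numbers $\lambda_n=(c+o(1))\,\omega n^3$ such that, for all $t'>t$,
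\[
u_n(t',t)=(-1)^n\,\frac{12+o(1)}{n\,(2\lambda_n)^{2n}}\;e^{\lambda_n(t'-t)}\qquad(n\to\infty).
\]
In particular, $\log|u_n(t',t)|\sim c\,\omega n^3(t'-t)$.
\end{theorem}

We first compute the moments. Since the $\Ham(t)$ commute, $\Theta\ast\A^{\ast j}=\frac1{j!}(\int_t^{t'}\At)^j\,\Theta$. The odd moments therefore vanish. With $(a)_j$ the rising factorial, the even ones are given by
\[
\Theta\ast\mm_{2j}=(-1)^j\frac{(1/2)_j}{j!}f_j(\tau)\,\Theta,\qquad f_j(\tau):=\frac1{(2j)!}\Big(\frac2\omega\sin\frac{\omega\tau}2\Big)^{2j}.
\]
For $j\ge1$ we have $f_j''+j^2\omega^2f_j=f_{j-1}$ and $f_j(0)=f_j'(0)=0$. So (S) holds, $\mu$ is the arcsine measure on $[-1,1]$, and
\begin{equation}\label{eq:blochmom}
L(x^{2j})=\frac{(1/2)_j}{j!}\prod_{l=1}^j\frac1{1+l^2\sigma},\qquad L(x^{2j+1})=0,\qquad \sigma:=\frac{\omega^2}{\lambda^2}.
\end{equation}

\begin{example}
The coefficients of $q_4$ are found by dividing by
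\[
L(1)L(x^4)-L(x^2)^2=\frac{1-5\sigma}{8(1+\sigma)^2(1+4\sigma)},
\]
which vanishes at $\lambda=\sqrt5\,\omega$. For $q_5$ one divides by $L(x^2)L(x^6)-L(x^4)^2$, which vanishes at $\lambda=\sqrt{41}\,\omega$. Thus $L$ is positive at $\lambda=\infty$ but loses positivity at real values of $\lambda$.
\end{example}

We shall see that in degree $n$ this loss occurs on the scale
\[
\sigma=s/n^6,\qquad s\ \text{bounded}.
\]
Let $\chi_k(\cos\theta)=\cos k\theta$ be the Chebyshev polynomials. Put $\ell_0:=0$ and $\ell_m:=L(\chi_{2m})$ for $m\ge1$, and define
\[
\Phi(s,y):=\sum_{k\ge1}(-s)^k\gamma_k\,y^{6k-1},\qquad \gamma_k:=\frac1{3^k\,k!\,(3k-1)!}.
\]

\begin{lemma}\label{lem:cheb}
Let $\sigma=s/n^6$. Then $n\ell_m-\Phi(s,m/n)\to0$ as $n\to\infty$, uniformly for $0\le m\le2n$ and for $s$ in any bounded subset of $\mathbb C$.
\end{lemma}

\begin{proof}
For $j\le2n$ and large $n$, the product in \eqref{eq:blochmom} equals $\sum_k(-\sigma)^kh_k(j)$, where
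\[
h_k(j):=\sum_{1\le l_1\le\dots\le l_k\le j}(l_1\cdots l_k)^2 .
\]
For $k\ge1$, this number counts the tuples $(l_i,l_i',l_i'')_{i\le k}$ in $\{1,\dots,j\}^{3k}$ with $l_1\le\dots\le l_k$ and $l_i',l_i''\le l_i$. Sorting them by their number $r$ of distinct entries gives
\[
h_k(j)=\sum_{r=1}^{3k}a_{kr}\binom jr,\qquad 0\le a_{kr}\le r^{3k},\qquad a_{k,3k}=\frac{(3k)!}{3^kk!}.
\]

Let $m\ge1$ and recall that $\chi_{2m}(x)=(-1)^m\sum_j\frac{(-m)_j(m)_j}{(1/2)_j\,j!}x^{2j}$. The Chu--Vandermonde identity for ${}_2F_1(r-m,m+r;r+1;1)$ gives
\[
e_r(m):=(-1)^m\sum_j\frac{(-m)_j(m)_j}{j!^2}\binom jr=\frac{rm}{r!^2}\prod_{l=1}^{r-1}(m^2-l^2).
\]
Both sides vanish for $r=0$ and for $r>m$. Hence
\[
n\ell_m=\sum_{k\ge1}\sum_{r=1}^{3k}(-s)^ka_{kr}\,e_r(m)\,n^{1-6k}.
\]

Only $r\le2n$ contributes, and $0\le e_r(m)\le r(2n)^{2r-1}(e/r)^{2r}$. Choose $B$ with $64|s|\le B^3$ and write $i:=3k-r$. The term of index $(k,r)$ then has modulus at most
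\[
r\Big(\frac{Be^2}{r}\Big)^r\Big(\frac{B}{2n}\Big)^i .
\]
So the terms with $i\ge1$ add up to $O(1/n)$. The terms with $i=0$ are dominated by a fixed summable sequence, and they equal
\[
(-s)^k\gamma_k\,\frac mn\prod_{l=1}^{3k-1}\frac{m^2-l^2}{n^2}.
\]
For fixed $k$, this differs from $(-s)^k\gamma_k(m/n)^{6k-1}$ by $o(1)$, uniformly in $m$ and $s$.
\end{proof}

Consider the continuous kernel
\[
K_s(x,y):=\tfrac12\Phi\big(s,\tfrac{x+y}2\big)+\tfrac12\Phi\big(s,\tfrac{|x-y|}2\big)
\]
and its Fredholm determinant
\[
\Delta(s):=\sum_{r\ge0}\frac1{r!}\int_{[0,1]^r}\det[K_s(x_i,x_j)]_{i,j=1}^r\dd x .
\]
The function $\Delta$ is entire. It vanishes exactly when $\Id+K_s$ is not invertible on $L^2(0,1)$; see \cite[Ch.~24]{Lax}.

\begin{lemma}\label{lem:zero}
The function $\Delta$ has exactly one zero $s_\ast$ in $|s|\le120$. This zero is simple and real, and $60<s_\ast<120$.
\end{lemma}

\begin{proof}
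Write $K_s=\sum_{k\ge1}(-s)^kK^{(k)}$. For $y\le x$ we have
\[
K^{(1)}(x,y)=(x^5+10x^3y^2+5xy^4)/192 .
\]
Direct integration gives $\|K^{(1)}\|_{HS}^2=23/108864$. The Rayleigh quotient of $x^2$ shows that the largest eigenvalue $\kappa$ of $K^{(1)}$ is at least $10/693$. Let $\Pi$ be the orthogonal projector on a corresponding eigenfunction, which is continuous. Then
\[
\|K^{(1)}\|<0.0146,\qquad \|K^{(1)}-\kappa\Pi\|\le\Big(\frac{23}{108864}-\frac{100}{693^2}\Big)^{1/2}<0.0018 .
\]
For $k\ge2$ and $p=6k-1$,
\[
\|K^{(k)}\|_{HS}\le\frac{\gamma_k}2\Big(\frac2{2p+1}+2^{-p}\Big)\le\frac{\gamma_k}{2p}.
\]
Since $\gamma_2=1/2160$ and $\gamma_{k+1}/\gamma_k\le1/3024$ for $k\ge2$, we obtain $\sum_{k\ge2}120^k\|K^{(k)}\|<0.32$. Thus
\[
\|K_s+s\kappa\Pi\|<0.54\qquad(|s|\le120).
\]

On the circle $|s|=120$, the operator $\Id-s\kappa\Pi$ is bounded below by $\min(1,120\kappa-1)>0.73$. So no Fredholm determinant along the segment from $-s\kappa\Pi$ to $K_s$ vanishes on this circle. By the argument principle, $\Delta$ has as many zeros in the disc as $1-s\kappa$, namely one. This zero is real because $\Delta$ is real on $\mathbb R$. It is not in $[-120,0]$, where $\Id-s\kappa\Pi\ge\Id$. It is not in $[0,60]$ either, where $\|K_s\|\le60\cdot0.0146+0.32/4<1$.
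\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bloch}]
Regularity follows from Lemma~\ref{lem:pade}. All the estimates below are uniform for $s$ in a fixed disc containing $|s|\le120$. Note that $s=-\omega^2n^6\zeta^2$, so $\zeta=O(n^{-3})$.

\emph{Step 1: Gram determinants.} Let $p_0:=1$ and $p_k:=\sqrt2\chi_k$ for $k\ge1$; these are the orthonormal polynomials of $\mu$. Put $\epsilon_0:=1/\sqrt2$ and $\epsilon_k:=1$ for $k\ge1$. For $j,k\le n$ of equal parity, Lemma~\ref{lem:cheb} gives
\begin{equation}\label{eq:gram}
L(p_jp_k)-\delta_{jk}=\epsilon_j\epsilon_k\big(\ell_{(j+k)/2}+\ell_{|j-k|/2}\big)=\frac2n\,\epsilon_j\epsilon_k\Big(K_s\big(\tfrac jn,\tfrac kn\big)+o(1)\Big).
\end{equation}
Let $E_n$ be the set of integers $0\le k<n$ with the parity of $n$. Let $\Delta_n(s)$ and $\Delta_n^+(s)$ be the determinants of $[L(p_jp_k)]$ with indices in $E_n$ and in $E_n\cup\{n\}$, respectively.

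Expand these determinants in the principal minors of the matrix \eqref{eq:gram}. The minors of order $r$ form a Riemann sum of mesh $2/n$, which is $O(C^rr^{r/2}/r!)$ by Hadamard's inequality. Hence $\Delta_n\to\Delta$. The difference $\Delta_n^+-\Delta_n$ is the sum of the minors that contain the index $n$. In the same way, with $x_0:=1$,
\[
\frac n2(\Delta_n^+-\Delta_n)\to\sum_{r\ge0}\frac1{r!}\int_{[0,1]^r}\det[K_s(x_i,x_j)]_{i,j=0}^r\dd x .
\]
The limit is the derivative at $a=1$ of the Fredholm determinant of $K_s$ on $[0,a]$. That determinant is $\Delta(a^6s)$, because $aK_s(ax,ay)=K_{a^6s}(x,y)$. Therefore
\begin{equation}\label{eq:dets}
\Delta_n\to\Delta,\qquad n(\Delta_n^+-\Delta_n)\to12\,s\,\Delta'(s).
\end{equation}

\emph{Step 2: The orthogonal polynomial.} In the determinant $\Delta_n^+$, replace the row of index $n$ by $(p_k(x))_k$. This defines a polynomial
\[
Q=\Delta_np_n+\sum_{k\in E_n}Q_kp_k .
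\]
It is a multiple of $q_n$, and $L(p_nQ)=\Delta_n^+$. By \eqref{eq:gram}, the column $(L(p_jp_k))_{j\in E_n}$ has norm $1+O(1/n)$ for $k\in E_n$ and norm $O(n^{-1/2})$ for $k=n$. Hadamard's inequality gives $Q_k=O(n^{-1/2})$, so $Q$ is bounded in $L^2(\mu)$.

Let $\kappa_n:=2^{n-1/2}$ be the leading coefficient of $p_n$. The zeros of each $p_k$ lie in $[-1,1]$ and are symmetric about $0$. Hence
\begin{equation}\label{eq:Z}
Z:=\zeta^nQ(1/\zeta)/\kappa_n=\Delta_n+O(n|\zeta|^2)=\Delta_n+O(n^{-5}).
\end{equation}
It follows that $Zr_n=(Z-\zeta^nQ/\kappa_n)/(1-\zeta x)$ is also bounded in $L^2(\mu)$.

Lemma~\ref{lem:cheb} gives $L(\chi_k)=O(1/n)$ for $1\le k\le4n$. Expanding a polynomial $f$ in the $\chi_k$, we conclude that
\begin{equation}\label{eq:L1}
|L(f)|\le C\int|f|\dd\mu\qquad(\deg f\le4n).
\end{equation}

\emph{Step 3: The polar part of $F_n$.} Apply $L$ to the identity
\[
r_n=\sum_{j<3n}(\zeta x)^j\Big(1-\frac{Q(x)}{Q(1/\zeta)}\Big)+(\zeta x)^{3n}r_n .
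\]
Since $L(x^jQ)=0$ for $j<n$, we obtain
\begin{equation}\label{eq:Fbloch}
F_n=P-\frac{\zeta^{2n}}{\kappa_n^2}\,\frac WZ,
\end{equation}
where
\[
P:=\sum_{j<3n}\zeta^jL(x^j),\qquad W:=\kappa_n\sum_{i=0}^{2n-1}\zeta^iL(x^{n+i}Q)-\kappa_n^2\zeta^nL(x^{3n}Zr_n).
\]
The functions $P,W,Z$ are holomorphic in $\zeta$. By parity they are even, so they are holomorphic in $s$. By \eqref{eq:L1}, $P=O(1)$ and the last term of $W$ is $O((4|\zeta|)^n)$.

In the sum defining $W$, the term $i=0$ is $\Delta_n^+$ and the odd terms vanish. Let $i\ge2$ be even and put $k:=n+i<3n$. Modulo polynomials of degree less than $n$,
\[
x^k\equiv2^{1-k}\sum_{l\le i/2}\binom kl\chi_{k-2l},
\]
and the right-hand side is bounded by $2^{1-n}(3n)^{i/2}$ on $[-1,1]$. By \eqref{eq:L1}, the term of index $i$ is thus $O((3n|\zeta|^2)^{i/2})$. Altogether,
\begin{equation}\label{eq:W}
W=\Delta_n^++O(n^{-5}).
\end{equation}

\emph{Step 4: The residue.} By \eqref{eq:dets}, \eqref{eq:Z}, Lemma~\ref{lem:zero} and Hurwitz's theorem, for large $n$ the function $Z$ has exactly one zero $s_n$ in $|s|\le120$. It is simple and tends to $s_\ast$. It is real because $Z$ is real for real $s$. We have $\Delta_n(s_n)=O(n^{-5})$, so \eqref{eq:dets} and \eqref{eq:W} give
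\[
nW(s_n)\to12s_\ast\Delta'(s_\ast),\qquad Z'(s_n)\to\Delta'(s_\ast)\ne0 .
\]

Put $\lambda_n:=\omega n^3/\sqrt{s_n}$ and $c:=1/\sqrt{s_\ast}$. Then $0.09<c<0.13$. In the region $|\lambda|\ge\omega n^3/\sqrt{120}$, the only poles of $F_n$ are $\pm\lambda_n$. Since $\mathrm d\lambda/\lambda=-\mathrm ds/(2s)$, formula \eqref{eq:Fbloch} shows that the residue of $F_n/\lambda$ at each of them is
\[
\frac{(-1)^n}{\kappa_n^2\lambda_n^{2n}}\cdot\frac{W(s_n)}{2s_nZ'(s_n)}=(-1)^n\frac{12+o(1)}{n(2\lambda_n)^{2n}} .
\]
Shrink the contour in \eqref{eq:contour} to the boundary of this region, on which $F_n=O(1)$. The remaining integral is $O(\exp(\omega n^3\tau/\sqrt{120}))$. Since $s_\ast<120$ and $n\log\lambda_n=o(n^3)$, the contribution of $\lambda_n$ dominates both this integral and the contribution of $-\lambda_n$.
\end{proof}

\begin{remark}
The matrix $\T_n$ depends only on $\mm_0,\dots,\mm_{2n-1}$. The same $u_n$ is therefore produced by a finite section, of size $n+1$ for \eqref{eq:dark} and of size $2n-1$ for \eqref{eq:bloch}, and by all larger sections. So both theorems also describe the intermediate approximations for large finite matrices.
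\end{remark}

\begin{remark}
In both theorems the whole sequence $|u_n|$ tends to infinity. Skipping steps, as look-ahead strategies do, cannot restore convergence. By \eqref{eq:GPbound}, we also have $D_n\to\infty$. There is no conflict with the error being $O(\tau^{2n})$ for fixed $n$ as $\tau\to0$. We make no claim about time-discretized versions of the algorithm, such as that of \cite{CPRV}.
\end{remark}

\subsection{The worst possible growth}\label{sec:upper}
The next bound does not assume (S).

\begin{proposition}\label{prop:upper}
Suppose that $\Ham$ extends holomorphically, with $\|\Ham\|\le M$, to the points within distance $r$ of $I$. Suppose that at every $t\in I$ the first $n-1$ off-diagonal entries of the frozen Jacobi matrix are at least $b>0$, and that the algorithm is regular up to step $n$. Then
\[
|u_n(t',t)|\le C^n\exp\big(C^n(t'-t)\big)\qquad(t'\ge t),
\]
where $C$ depends only on $M$, $r$ and $b$.
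\end{proposition}

\begin{proof}
We omit the sign $\ast$ and write $\partial:=\delta'$ and $a:=\At\delta$, so that $\A=a\partial^{-1}$. The constant $C$ may change from line to line.

The columns of $\mathsf V_n$ are obtained from the $\A^j\b v$, $j<n$, by an invertible triangular matrix over $\mathrm D(I)$. The rows of $\mathsf W_n^H$ are obtained from the $\b v^H\A^j$ in the same way. Changing bases in \eqref{eq:biorth} to the $\A^j\b v\,\partial^j$ and the $\partial^j\b v^H\A^j$, we find
\begin{equation}\label{eq:hankelres}
\mathsf R_\ast(\T_n)_{11}=\sum_{j,k<n}(\mm_j\partial^j)(\mathsf M^{-1})_{jk}(\partial^k\mm_k),\qquad \mathsf M_{jk}:=\partial^j(\mm_{j+k}-\mm_{j+k+1})\partial^k .
\end{equation}

For $\gamma\ge2n/r$, consider the submultiplicative norm
\[
\|\tilde f_0\delta+\tilde f\Theta\|_\gamma:=\sup_{t\in I}\Big(\|\tilde f_0(t)\|+\int_t^{\max I}\|\tilde f(t',t)\|e^{-\gamma(t'-t)}\dd t'\Big).
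\]
It satisfies $\|\Theta\|_\gamma\le1/\gamma$. For $l\ge0$, Leibniz's rule gives
\[
\partial^la\partial^{-l}=\sum_i\binom li a^{(i)}\Theta^i,\qquad \partial^{-l}a\partial^l=\sum_i(-1)^i\binom li\Theta^ia^{(i)},
\]
where $a^{(i)}:=\At^{(i)}\delta$. By Cauchy's estimates,
\[
\|\partial^la\partial^{-l}-a\|_\gamma\le M\sum_{i\ge1}\Big(\frac n{r\gamma}\Big)^i\le\frac{2Mn}{r\gamma}\qquad(|l|\le n).
\]
Now $\partial^j\A^{j+k}\partial^k$ is the product of the factors $\partial^la\partial^{-l}$ for $l=j,j-1,\dots,1-k$. So the outer factors in \eqref{eq:hankelres} have norm at most $C^n$. Writing also $\partial^j\mm_{j+k+1}\partial^k=(\partial^j\mm_{j+k+1}\partial^{k+1})\Theta$, we get
\[
\big\|\mathsf M_{jk}-(-\ii)^{j+k}\,\b v^H\Ham^{j+k}\b v\,\delta\big\|_\gamma\le C^n/\gamma .
\]

The inverse of the Hankel matrix $[\b v^H\Ham(t)^{j+k}\b v]_{j,k<n}$ is $\sum_{k<n}\b c_k\b c_k^T$, where $\b c_k$ is the coefficient vector of the $k$th frozen orthonormal polynomial. The three-term recurrence gives $\|\b c_k\|_1\le((1+2M)/b)^k$. Hence, for $\gamma=C^n$ with $C$ large, the Neumann series bounds the norms of the entries of $\mathsf M^{-1}$ by $C^n$. Finally,
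\[
|u_n|\le e^{\gamma\tau}\|\mathsf R_\ast(\T_n)_{11}\|_\gamma\le C^ne^{\gamma\tau}.\qedhere
\]
\end{proof}

\begin{example}
Take $a_k=0$, $b_k=1$ and $\xi=3$ in \eqref{eq:dark}. Theorem~\ref{thm:dark} and Proposition~\ref{prop:upper} both apply. For each $\tau>0$ and large $n$, $\log\log|u_n|$ thus lies between two positive multiples of $n$. The proposition is sharp up to the value of $C$.
\end{example}

\section{A convergent continued fraction}\label{sec:conv}

The algorithm \eqref{eq:algo} builds its Krylov space by integrating, and the inverses $\beta_k^{\ast-1}$ then undo the integrations. We now build the space by differentiating. In this section $\At$ is any smooth family of bounded operators, not necessarily skew-Hermitian. Put
\[
\nabla:=\At(t)-\frac{\mathrm d}{\mathrm dt},\qquad \b x_k:=\nabla^k\b v,\qquad N_k:=\max_{t\in I}\|\b x_k(t)\|,\qquad \varrho:=\tfrac12\max_{t\in I}\|\At+\At^H\| .
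\]

Start from $\b q_0:=\b v$. Suppose that $\Q_n(t):=[\b q_0,\dots,\b q_{n-1}]$ is smooth and has orthonormal columns, and set
\[
\mathsf P_n:=\Q_n\Q_n^H,\qquad \b z_n:=(\Id-\mathsf P_n)\nabla\b q_{n-1}.
\]
If $\b z_n\equiv0$, the process stops. Otherwise we seek a factorization
\begin{equation}\label{eq:factor}
\b z_n=h_n\b q_n,
\end{equation}
with $\b q_n$ a smooth unit vector and $h_n$ a smooth real function that has finitely many zeros. The function $h_n$ is allowed to change sign. By continuity, $\b q_n$ is then orthogonal to the previous vectors everywhere. The reduced system is the upper Hessenberg matrix
\[
\mathsf B_n:=\Q_n^H(\At\Q_n-\Q_n').
\]
Let $\mathsf Y_n$ be its time-ordered exponential, and define, for all $t',t\in I$,
\[
\U_n(t',t):=\Q_n(t')\,\mathsf Y_n(t',t)\,\Q_n(t)^H .
\]

For Hermitian Hamiltonians, and with nonnegative off-diagonal coefficients, this recurrence is due to Takahashi and del Campo \cite{TdC}. Chowdhury and Mahapatra \cite{CM} identify the $\b x_k$ with derivatives of $\U(t',t)\b v$ and the $\b q_k$ with a Frenet frame. For analytic data, they also bound how far the exact solution spreads along the chain. Continuing a Frenet frame through zeros of finite order is a classical idea \cite{Nomizu}, and for constant $\At$, condition \eqref{eq:carleman} below defines Nussbaum's quasi-analytic vectors \cite{Nussbaum}. What we add is the global existence and the convergence of the truncated systems under this one condition, with error bounds in which the $h_k$ do not appear.

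\begin{theorem}\label{thm:conv}
Assume that
\begin{equation}\label{eq:carleman}
\sum_{k\ge1}N_k^{-1/k}=\infty .
\end{equation}
This holds whenever $\At$ is real-analytic on $I$.
\begin{enumerate}
\item[(i)] At each step, either the factorization \eqref{eq:factor} exists on all of $I$, or $\b z_n\equiv0$ and $\U_n\b v=\U\b v$.
\item[(ii)] If the process never stops, then $\U_n\b v\to\U\b v$ uniformly on $I\times I$. At every step,
\[
\|(\U-\U_n)(t',t)\b v\|\le2e^{\varrho|\tau|}N_n\frac{|\tau|^n}{n!}.
\]
\item[(iii)] If $\At=-\ii\Ham$ with $\Ham$ Hermitian, then $\mathsf B_n$ is tridiagonal, $\mathsf Y_n$ is unitary, and
\[
|u(t',t)-\mathsf Y_n(t',t)_{11}|\le2N_n^2\,\frac{\tau^{2n}}{(2n)!}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the Denjoy--Carleman theorem \cite[Thm.~1.3.8]{Hormander} in the following form. Under \eqref{eq:carleman}, a smooth function on $I$ with $|f^{(k)}|\le CN_k$ for all $k$ is identically zero as soon as it is flat at one point, that is, as soon as it vanishes there with all its derivatives. The same holds for vector-valued functions, by taking scalar products.

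For every smooth vector function $\b y$,
\begin{equation}\label{eq:derU}
-\partial_t\big(\U(t',t)\b y(t)\big)=\U(t',t)\nabla\b y(t).
\end{equation}
In particular, $(-\partial_t)^k\U(t',t)\b v=\U(t',t)\b x_k(t)$. If $\At$ is holomorphic and bounded by $M$ within distance $r$ of $I$, Cauchy's estimate at $t=t'$ gives
\begin{equation}\label{eq:cauchy}
N_k\le e^{Mr}k!\,r^{-k},
\end{equation}
and \eqref{eq:carleman} follows.

Since $\mathsf B_n+\mathsf B_n^H=\Q_n^H(\At+\At^H)\Q_n$, both $\U$ and $\U_n$ have norm at most $e^{\varrho|\tau|}$. By induction, for $k<n$, the vector $\b x_k$ is $h_1\cdots h_k\b q_k$ plus a smooth combination of $\b q_0,\dots,\b q_{k-1}$. Likewise,
\begin{equation}\label{eq:xn}
(\Id-\mathsf P_n)\b x_n=h_1\cdots h_{n-1}\b z_n .
\end{equation}

(i) Suppose that $\b z_n$ is flat at some $t_0\in I$. The functions $\Q_n\b c+\b y$, with $\b c$ smooth and $\b y$ flat at $t_0$, then form a space that is invariant under $\nabla$. So every $\b x_k(t_0)$ lies in the range of $\Q_n(t_0)$. Consequently
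\[
t\mapsto(\Id-\mathsf P_n(t_0))\,\U(t_0,t)\b v
\]
is flat at $t_0$. Its $k$th derivative is $O(N_k)$, so it vanishes identically. Differentiating, we see that all the $\b x_k(t)$ lie in the $n$-dimensional range of $\U(t,t_0)\Q_n(t_0)$. Wherever $h_1\cdots h_{n-1}\ne0$, the vectors $\b x_0,\dots,\b x_{n-1}$ are independent, so $\b x_n$ lies in their span. By \eqref{eq:xn} and continuity, $\b z_n\equiv0$. In that case $\At\Q_n-\Q_n'=\Q_n\mathsf B_n$. So $\U_n\b v$ solves the original equation and equals $\U\b v$.

If $\b z_n$ is flat nowhere, its zeros have finite order and are therefore finite in number. By Taylor's formula, $\b z_n=p\,\b y$ with $p$ a real polynomial and $\b y$ smooth and nowhere zero. Take $h_n:=p\|\b y\|$ and $\b q_n:=\b y/\|\b y\|$.

(ii) If $\b y=\Q_n\b c$, then $\Q_n^H\nabla\b y=\mathsf B_n\b c-\b c'$. Hence \eqref{eq:derU} also holds for $\U_n$ and such $\b y$. Applying this to $\b x_0,\dots,\b x_{n-1}$ gives
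\begin{equation}\label{eq:key}
(-\partial_t)^k(\U-\U_n)(t',t)\b v=(\U-\U_n)(t',t)\,\b x_k(t)\qquad(0\le k\le n).
\end{equation}
The right-hand side has norm at most $2e^{\varrho|\tau|}N_k$. At $t=t'$ it equals $(\Id-\mathsf P_n)\b x_k$, which is zero for $k<n$. Taylor's formula now gives the stated bound.

Suppose that the convergence is not uniform. Then there are $\varepsilon>0$, integers $n_j\to\infty$, points $t_j'\in I$ and unit vectors $\b y_j$ such that the functions
\[
f_j(t):=\b y_j^H(\U-\U_{n_j})(t_j',t)\b v
\]
satisfy $\max_I|f_j|\ge\varepsilon$. By \eqref{eq:key} and the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $t_j'$ converges and $f_j$ converges with all its derivatives. The limit $f$ is nonzero, is flat at $\lim t_j'$, and satisfies $|f^{(k)}|\le2e^{\varrho|I|}N_k$ for all $k$. This contradicts the Denjoy--Carleman theorem.

(iii) Now $\mathsf B_n$ is skew-Hermitian and Hessenberg, hence tridiagonal, and $\mathsf Y_n$ is unitary. Moreover, $(\U-\U_n)(t',t)^H=(\U-\U_n)(t,t')$, so \eqref{eq:key} can be used in both variables. The error $E:=u-(\mathsf Y_n)_{11}=\b v^H(\U-\U_n)\b v$ therefore satisfies
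\[
(-\partial_{t'})^j(-\partial_t)^nE=\b x_j(t')^H(\U-\U_n)(t',t)\,\b x_n(t)\qquad(0\le j\le n).
\]
This vanishes at $t'=t$ for $j<n$, and its modulus is at most $2N_n^2$ for $j=n$. Hence $|\partial_t^nE|\le2N_n^2|\tau|^n/n!$. Since $\partial_t^kE=0$ at $t=t'$ for $k<n$, integrating $n$ times in $t$ gives the claim.
\end{proof}

In case (iii), let $d_0,\dots,d_{n-1}$ be the diagonal entries of $\mathsf B_n$. The path-sum method \cite{GLTJ} gives $(\mathsf Y_n)_{11}\Theta=\Theta\ast R_0$, where
\[
R_{n-1}=(\delta-d_{n-1}\Theta)^{\ast-1},\qquad R_k=\big(\delta-d_k\Theta+(h_{k+1}\Theta)\ast R_{k+1}\ast(h_{k+1}\Theta)\big)^{\ast-1},
\]
and all coefficients are functions of $t'$. This is a scalar continued fraction of depth $n$, like the one for $u_n$. Each $\ast$-inverse in it is the resolvent of a Volterra equation of the second kind, and so always exists.

\begin{example}
The Hamiltonians \eqref{eq:dark} and \eqref{eq:bloch} are entire, so \eqref{eq:cauchy} holds for every $r>0$, with $M$ depending on $r$. Theorem~\ref{thm:conv}(iii) gives $|u-(\mathsf Y_n)_{11}|\le C_r(\tau/r)^{2n}$ for every $r$. On these examples the new approximations converge faster than any geometric sequence, at all times.
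\end{example}

\begin{example}
Smoothness alone does not give (i). Let $h(t)=e^{-1/t}$ for $t>0$ and $h(t)=0$ otherwise. On $\mathbb C^3$, take $\b v=\b e_1$ and
\[
\Ham(t)=h(t)(\b e_1\b e_2^T+\b e_2\b e_1^T)+h(-t)(\b e_1\b e_3^T+\b e_3\b e_1^T).
\]
Then $\b z_1=-\ii\,(h(t)\b e_2+h(-t)\b e_3)$, and no continuous $\b q_1$ exists across $t=0$.
\end{example}

\section{Conclusion}
The existence of the $\ast$-inverses does not make the $\ast$-Lanczos approximations converge. In infinite dimension they can tend to infinity at every positive elapsed time, for bounded Hermitian periodic Hamiltonians and whatever the bounded frozen Jacobi matrix. This already happens for Bloch oscillations, where we determined the exact asymptotics. For analytic Hamiltonians with frozen off-diagonal coefficients bounded below, the worst growth is doubly exponential. The Krylov space of $\At-\mathrm d/\mathrm dt$ avoids the difficulty. For every bounded analytic Hamiltonian, it yields tridiagonal systems that exist on the whole interval and are unitary, and whose solutions either become exact or converge uniformly.

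\end{document}
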